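# A Short Proof of the Sampling and Runtime Bounds for a Deterministic Sparse Fourier Algorithm

Claude

*Autonomous unpublished manuscript*

***Abstract*—Iwen and Spencer found an asymptotic formula for the number of samples taken by the Deterministic sublinear-time Sparse Fourier Transform (DSFT), along with the order of its runtime. This paper gives a shorter proof of both results. We keep their cost model, their error terms, and their full range of sparsities $B\ge2$ and bandwidths $N\ge3B$. All of the prime sums involved are evaluated by one telescoping identity for the square of Chebyshev's function $\theta$. The proof contains no integrals and needs no asymptotic formula for $\pi(x)$ or for the $l^{\rm th}$ prime. Its only external input is the Prime Number Theorem in the form $\theta(x)=x+O(x/\ln x)$. We also show that Chebyshev's elementary bounds suffice for the runtime, whereas the sampling formula itself implies the Prime Number Theorem.**

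***Index Terms*—Sparse Fourier transforms, Sampling complexity, Sums of primes, Chebyshev's function**

## I. INTRODUCTION

A signal with few non-zero Fourier coefficients can be recovered from far fewer samples than its bandwidth suggests. Iwen's DSFT [1] does this deterministically. It takes short Discrete Fourier Transforms (DFTs) whose lengths are built from primes, and then assembles each frequency from its residues. The cost of the algorithm is therefore governed by sums over primes.

Iwen and Spencer [2, Theorems 7 and 8] estimated these sums. Their argument starts from three forms of the Prime Number Theorem. It locates the largest prime in each of the two families used by DSFT, performs two Riemann–Stieltjes integrations by parts, and separately evaluates $\int x\,dx/\ln x$. Their estimates are reused in [3], and related choices of moduli are studied in [4]. Much finer expansions for the sum of the first $n$ primes are also known [5], [6]. These can replace part of the argument in [2], but they do not remove the work. For example, the expansion in [6] is itself obtained by integrating Cipolla's expansion of the $n^{\rm th}$ prime.

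In this paper, we express the sums in terms of $\theta(x)=\sum_{p\le x}\ln p$ instead of $x$. This simplifies the proof in two ways. First, the function $\theta^2$ jumps by about $2p\ln p$ at each prime $p$, so adding up its jumps evaluates both $\sum p\ln p$ and $\sum p$. Second, the required values of $\theta$ can be read off from the definition of DSFT. One family of primes has an essentially prescribed product, and the other has a prescribed number of members. As a result, the largest prime in each family is needed only through its logarithm, for which crude bounds suffice.

The leading-order relation between the sum and the product of the first primes is classical. It underlies Landau's theorem on the maximal order of a permutation [7]; see also [8]. Telescoping a square is likewise a familiar device, which Hubbard [9] recently applied to $\sum_{p\le x}\sqrt{(\ln p)/p}$ in order to derive Chebyshev's bounds. The two main theorems below are due to Iwen and Spencer. Our contribution is their proof.

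## II. PRELIMINARIES

Let $f:[0,2\pi]\to\mathbb C$ have bandwidth $N$ and exactly $B$ non-zero Fourier coefficients. As in [2], the integers $B$ and $N$ satisfy $B\ge2$ and $N/B\ge3$. The letter $p$ denotes a prime, and $\pi(x)$ counts the primes up to $x$. Implied constants are absolute unless otherwise stated.

DSFT uses two families of moduli. The first consists of $p_0=1$ and the first $m$ primes $p_1,\dots,p_m$, where

$$\prod_{l=1}^{m-1}p_l<\frac NB\le\prod_{l=1}^{m}p_l. \tag{1}$$

The second consists of the first $K$ primes $q_1<\dots<q_K$ exceeding $\max(B,p_m)$, where

$$K=3B\lfloor\log_BN\rfloor+1.$$

(A ceiling appears in this definition in Section II of [2], but the analysis there and the algorithm in [1] use the floor. Our proof of the two theorems is unchanged if the ceiling is used throughout.)

For each $0\le l\le m$ and $1\le j\le K$, DSFT takes $p_lq_j$ equally spaced samples of $f$ and computes their DFT. Put

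$$P=\sum_{l=0}^mp_l,\qquad Q=\sum_{j=1}^Kq_j,\qquad Q^*=\sum_{j=1}^Kq_j\ln q_j.$$

The following two facts are the cost model of [2]. In it, samples are counted separately for each DFT, and a DFT of length $p_lq_j$ is charged $\Theta(p_lq_j\ln q_j)$ time.

**Fact 1.** *DSFT takes $PQ$ samples of $f$.*

**Fact 2.** *DSFT runs in time $\Theta(PQ^*)$.*

Section III evaluates prime sums in terms of $\theta$, and Section IV deduces the two theorems. Section V, which is not needed for their proof, examines how much prime number theory they require.

## III. REQUIRED LEMMAS

We quote one classical result, the Prime Number Theorem with a weak error term (see [10, Theorem 6.9]).

**Lemma 3.** *For $x\ge2$,*

$$\theta(x)=x+O\!\left(\frac{x}{\ln x}\right). \tag{2}$$

In particular, we have Chebyshev's bounds

$$\theta(x)=\Theta(x)\qquad(x\ge2). \tag{3}$$

The full strength of (2) is used exactly once, in the next proof.

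**Lemma 4.** *For $x\ge2$, each of the quantities*

$$2\sum_{p\le x}p\ln p\qquad\text{and}\qquad2\ln x\sum_{p\le x}p$$

*is equal to $\theta(x)^2\,\bigl(1+O(1/\ln x)\bigr)$.*

*Proof:* At a prime $p$, the function $\theta^2$ jumps by $\theta(p)^2-(\theta(p)-\ln p)^2$. Adding the jumps gives

$$\theta(x)^2=\sum_{p\le x}\bigl(2\theta(p)\ln p-\ln^2p\bigr). \tag{4}$$

By (2), the summand is $2p\ln p+O(p)$. Since $0\le p\ln(x/p)\le x$, it is also $2p\ln x+O(x)$. Hence, both quantities are $\theta(x)^2+O(x\pi(x))$.

Every prime in $(\sqrt x,x]$ adds at least $\frac12\ln x$ to $\theta(x)$, so $\pi(x)\le\sqrt x+2\theta(x)/\ln x$. By (3), it follows that $x\pi(x)=O(\theta(x)^2/\ln x)$. ∎

## IV. RUNTIME AND MEASUREMENT BOUNDS

Write

$$L=\ln\frac NB,\qquad M=\ln(B\ln N),$$

so that $L\ge\ln3>1$ and $M\ge\ln(2\ln6)>1$. When $L$ is bounded, $P$ and $L^2/\ln L$ lie between positive constants. When $M$ is bounded, there are only finitely many pairs $(B,N)$. We may therefore take $L$ large when estimating $P$, and $M$ large when estimating $Q$ and $Q^*$. For the same reason, each of these sums is $\Theta$ of its main term below for all admissible $B$ and $N$.

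We begin with $P$. Taking logarithms in (1) gives

$$\theta(p_m)-\ln p_m<L\le\theta(p_m).$$

By (3), we get $p_m=\Theta(L)$, which also holds trivially for bounded $L$. Thus, $\ln p_m=\ln L+O(1)$ and $\theta(p_m)=L+O(\ln L)$. Lemma 4 with $x=p_m$ now yields

$$P=\frac{L^2}{2\ln L}\left(1+O\!\left(\frac1{\ln L}\right)\right). \tag{5}$$

We turn to $Q$ and $Q^*$. Since $K=\Theta(B\ln N/\ln B)$ and $\ln2\le\ln B\le\min(M,B,\ln N)$, we have

$$\ln K=M+O(\ln M)\qquad\text{and}\qquad B+\ln N=O(K). \tag{6}$$

In particular, $\max(B,p_m)=O(K)$. By (3), the primes below $q_1$ therefore contribute $O(K)$ to $\theta(q_K)$, and $O(K^2)$ to each of $\sum p$ and $\sum p\ln p$. Using $j\le q_j\le q_K$ and $K!\ge(K/e)^K$, we obtain

$$K(\ln K-1)\le\theta(q_K)\le K\ln q_K+O(K). \tag{7}$$

By (3) and (7), $q_K=O(K\ln q_K)$. As $\ln q_K\le\sqrt{q_K}$, this gives first $q_K=O(K^2)$ and then $K\le q_K=O(K\ln K)$. Hence, (6) and (7) show that

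$$\ln q_K=M+O(\ln M)\qquad\text{and}\qquad\theta(q_K)=K\bigl(M+O(\ln M)\bigr).$$

Applying Lemma 4 with $x=q_K$ and removing the $O(K^2)$ contribution of the primes below $q_1$, we find that

$$Q=\frac{K^2M}{2}\left(1+O\!\left(\frac{\ln M}{M}\right)\right),\qquad Q^*=\frac{K^2M^2}{2}\left(1+O\!\left(\frac{\ln M}{M}\right)\right). \tag{8}$$

Finally, $M\le B+\ln N=O(K)$, so $K=3B\lfloor\log_BN\rfloor\,(1+O(1/M))$. Multiplying the estimates for $P$ and $Q$ and using Fact 1 proves the sampling formula.

**Theorem 5** ([2, Theorem 7])**.** *Uniformly for $B\ge2$ and $N\ge3B$, the number of samples that DSFT takes is*

$$\frac{9B^2\lfloor\log_BN\rfloor^2\,\ln(B\ln N)\,\ln^2\frac NB}{4\ln\ln\frac NB}\left(1+O\!\left(\frac1{\ln\ln\frac NB}+\frac{\ln\ln(B\ln N)}{\ln(B\ln N)}\right)\right).$$

Similarly, (5) and (8) give $PQ^*=\Theta(K^2M^2L^2/\ln L)$. Since $K=\Theta(B\ln N/\ln B)$, Fact 2 proves the runtime bound.

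**Theorem 6** ([2, Theorem 8])**.** *Uniformly for $B\ge2$ and $N\ge3B$, DSFT runs in time*

$$\Theta\!\left(B^2\cdot\frac{\ln^2N\cdot\ln^2\frac NB\cdot\ln^2(B\ln N)}{\ln^2B\cdot\ln\ln\frac NB}\right).$$

For example, if $B=\Theta(N^\alpha)$ with $\alpha\in(0,\frac12)$ fixed, then DSFT uses $\Theta(B^2\log^3N/\log\log N)$ samples and $\Theta(B^2\log^4N/\log\log N)$ time. Here the constants depend on $\alpha$ and on those in $B=\Theta(N^\alpha)$.

## V. SAMPLING: THE ROLE OF THE PRIME NUMBER THEOREM

Theorem 6 needs only Chebyshev's bounds (3). Indeed, the summand in (4) lies between $\theta(p)\ln p$ and $2\theta(p)\ln p$, so (3) gives $\sum_{p\le x}p\ln p=\Theta(\theta(x)^2)$. Moreover,

$$\frac1{\ln x}\sum_{p\le x}p\ln p\le\sum_{p\le x}p\le x\pi(x),$$

so $\sum_{p\le x}p=\Theta(\theta(x)^2/\ln x)$. With these two estimates in place of Lemma 4, Section IV still yields $P=\Theta(L^2/\ln L)$ and $Q^*=\Theta(K^2M^2)$.

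In contrast, any proof of Theorem 5 must either quote or reprove the Prime Number Theorem. To see this, we use only (3), its consequence $\pi(x)=o(x)$, and Chebyshev's elementary result that $\pi(x)\ln x/x$ can have no limit other than $1$ (see [10, Chapter 2]).

**Proposition 7.** *Theorem 5, together with these elementary results, implies that $p_n\sim n\ln n$.*

*Proof:* Let $S_n=p_1+\dots+p_n$ and $b_n=2S_n/(n^2\ln n)$. Fix an integer $r\ge3$, put $N=rB$, and let $B\to\infty$. Then $P$ depends only on $r$, and eventually $K=3B+1$ and $\max(B,p_m)=B$. With $n=\pi(B)+3B+1$, we have

$$n\sim3B,\qquad M\sim\ln n,\qquad Q=S_n+O(B^2).$$

Theorem 5 therefore gives

$$\frac{2P\ln\ln r}{\ln^2r}\cdot b_n=1+O\!\left(\frac1{\ln\ln r}\right)+o(1)$$

along these $n$. Consecutive such $n$ differ by at most $4$ and $S_n$ is increasing, so the same estimate holds as $n\to\infty$ through all integers. Since $r$ is arbitrarily large, $\limsup b_n$ and $\liminf b_n$ equal a common value $c\in(0,\infty)$.

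Next, fix $\delta\in(0,1)$ and put $h=\lfloor\delta n\rfloor$. For large $n$,

$$\frac{S_n-S_{n-h}}h\le p_n\le\frac{S_{n+h}-S_n}h,$$

and the two outer terms are asymptotic to $c(1\mp\delta/2)\,n\ln n$. Letting $\delta\to0$ gives $p_n\sim cn\ln n$. Thus, $\pi(x)\ln x/x\to1/c$, and so $c=1$. ∎

## VI. CONCLUSION

We have reproved the sampling and runtime theorems of Iwen and Spencer for all $B\ge2$ and $N\ge3B$, in their cost model and with their error terms. The identity (4) replaces all of the integrations in their argument. Working with $\theta$ removes the need to find $p_m$ and $q_K$ asymptotically. The Prime Number Theorem enters only when $\theta(p)$ is replaced by $p$ in (4), and this step is needed only for the sampling formula.
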